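# Proper Identification in the Limit of k, l-Substitutable Context-Free Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoshinaka (2008) introduced $k,l$-substitutable context-free languages as a counterpart of Angluin's $k$-reversible regular languages and gave an efficient algorithm that learns them from positive data. Every conjecture of Angluin's learner is reversible, whereas the conjectures of Yoshinaka's learner need not be substitutable. This paper asks whether a learner has to leave the class, and shows that it does not. Each class in the hierarchy is identifiable, with polynomial updating time and the original characteristic sets, by a consistent learner all of whose conjectures are $k,l$-substitutable. Although substitutability of a given grammar is undecidable, every grammar having the property can be rebuilt into one for which it is efficiently verified. Consequently the $k,l$-substitutable context-free languages are exactly the languages of a polynomial-time decidable class of grammars.

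## 1 Introduction

Clark and Eyraud [5] showed that substitutable context-free languages are efficiently identifiable in the limit from positive data. Yoshinaka [11] extended their result to a hierarchy of $k,l$-substitutable context-free languages ($k,l$-SCFLs), modelled on the $k$-reversible languages of Angluin [1]. He also recorded three places where the analogy breaks down.

- His learner can leave the class. For $k=l=0$, its conjecture on $\{a,ab,abbc\}$ is not substitutable.
- The least substitutable language including a finite sample need not be context-free.
- No grammatical characterization of the class is known. The target grammars are specified by an undecidable property of their languages.

These observations suggest a question. *Can $k,l$-SCFLs be learned by an algorithm that conjectures only $k,l$-SCFLs?* Such a learner is called *proper*. By the second observation it cannot simply output the least consistent language, as Angluin's does. It must also overcome the third, because its possible outputs effectively enumerate grammars for exactly the $k,l$-SCFLs.

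We answer the question affirmatively, with polynomial bounds. The main tool is a procedure that takes an arbitrary context-free grammar and either fails or returns a grammar for the least $k,l$-substitutable language including its language. It never fails when the input language is already $k,l$-substitutable. This is compatible with undecidability, since the procedure does not tell us whether it has enlarged the language.

Later work has generalized the learner of [11] to other sorts and typings (Yoshinaka [12], Kuriyama [8]) and has obtained canonical grammars for a subclass of the substitutable languages (Clark [4]). To our knowledge, neither a proper learner for the whole class nor an effective enumeration of it has been given, even for $k=l=0$ and without time bounds.

The closest work is that of Kanazawa and Kappé [7] on the larger class of Clark-congruential languages. They decide congruence and equivalence for grammars *promised* to be congruential, and they ask whether Clark's query learner for that class can be made proper. Our verification has to be sound without any promise. We borrow from them, and from Autebert and Boasson [2], the idea that derivations become essentially linear once the surrounding strings are irreducible. Lemma 5 is inspired by the triangulation argument of Muller and Schupp [9] for context-free groups.

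## 2 Definitions

The alphabet $\Sigma$ and the integers $k,l\ge0$ are fixed, and all polynomials may depend on them. The empty string is $\lambda$, and $x^R$ is the reversal of $x$. "Least" refers to the length-lexicographic order $\prec$. For a set $K$ of strings, $\mathrm{Pre}(K)$, $\mathrm{Suf}(K)$ and $\mathrm{Sub}(K)$ are the sets of prefixes, suffixes and substrings of its elements, and $\|K\|$ is its total length.

A *context* is a pair $\pi=\langle x,z\rangle$ of strings. We write $\pi[y]=xyz$ and $\pi\circ\langle x',z'\rangle=\langle xx',z'z\rangle$. Contexts are well-ordered by comparing $|xz|$, then $x$, then $z$. If $\pi$ is smaller than $\pi'$, then $\pi\circ\rho$ is smaller than $\pi'\circ\rho$.

A context-free grammar (CFG) $G=\langle\Sigma,V,P,I\rangle$ has a set $I$ of start symbols. As in [11], its language $\mathcal L(G)$ is nonempty and $\lambda$-free, but we allow empty right-hand sides. Useless symbols are removed after each construction. We denote by $\omega(\alpha)$ the least terminal string derived from $\alpha$, and by $\chi(A)$ the least context $\langle x,z\rangle$ such that $S\Rightarrow^*xAz$ for some $S\in I$.

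The size of $G$ is $\|G\|$, its *thickness* is $\tau_G=\max_{A\in V}|\omega(A)|$, and we put $\mu(G)=\|G\|+\tau_G$. The usual shortest-derivation algorithms compute $\omega$ and $\chi$ in time polynomial in $\mu(G)$.

Write $y\sim y'$ if $y=y'$, or if both strings have length at least $\max\{k+l,1\}$ and agree on their first $k$ and last $l$ letters. This is a congruence of finite index (cf. [8, 12]), and we call its classes *types*. A type is a singleton, a set $v\Sigma^*u$, or $\Sigma^+$. Write $y\equiv_L y'$ if $y\sim y'$ and, for every context $\pi$, we have $\pi[y]\in L$ iff $\pi[y']\in L$. This too is a congruence. The definition of [11] now reads as follows.

**Definition 1.** A language $L$ is *$k,l$-substitutable* if $y\sim y'$ and $\pi[y],\pi[y']\in L$ imply $y\equiv_L y'$.

The property holds of $\Sigma^+$ and is preserved by arbitrary intersections. Thus every $K\subseteq\Sigma^+$ has a least $k,l$-substitutable superset $\mathrm{cl}(K)\subseteq\Sigma^+$.

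A grammar is *typed* if its rules have the forms $A\to BC$ and $A\to a$, and all terminal strings derived from a nonterminal $A$ have the same type $\theta_A$. If the language of a typed grammar is included in a $k,l$-substitutable language $L$, then all strings derived from $A$ are congruent modulo $\equiv_L$, since they share the context $\chi(A)$.

Our learning criterion is identification in the limit from positive data [6]. On every enumeration of a target language, the conjectures must eventually be one fixed grammar for that language.

**Definition 2.** A learner is *proper* if all its conjectures are CFGs generating $k,l$-substitutable languages. It is *consistent* if each conjecture generates all the examples read so far. It is *conservative* if it keeps its conjecture as long as that conjecture generates all the examples.

We use the following known result.

**Proposition 1 (Yoshinaka [11, Section 4]; Clark and Eyraud [5] for $k=l=0$).** *From a nonempty finite $K\subseteq\Sigma^+$ one can compute in polynomial time a CFG $\hat G_K$ of thickness at most $\|K\|$ such that $K\subseteq\mathcal L(\hat G_K)\subseteq\mathrm{cl}(K)$.*

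*If $L_*=\mathcal L(G_*)$ is $k,l$-substitutable, there is a set $K_*\subseteq L_*$, of cardinality polynomial in $\|G_*\|$ and size polynomial in $\mu(G_*)$, such that $K_*\subseteq K\subseteq L_*$ implies $\mathcal L(\hat G_K)=L_*$.*

We also need to control thickness under some standard constructions. Consider finite transducers that read one letter per transition and may write strings on transitions, at the start and at the end. Call such a transducer *simple* if its only cycles are self-loops, and each state with a loop has exactly the loops that copy the letters of $\Sigma$. For example, the identity on $\Sigma^*w\Sigma^*$ is simple, and so is the identity on $x\theta z$ for a type $\theta$.

**Lemma 1.**

1. *Given $G$ and a simple transducer, one can find that the image of $\mathcal L(G)$ is empty, or compute a grammar for the image and its least element. The time and the thickness are polynomial in $\mu(G)$ and the size of the transducer.*
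2. *Every $G$ can be converted into an equivalent typed grammar, with time and thickness polynomial in $\mu(G)$.*

*Proof.* (1) Binarize $G$ and apply the triple construction [3]. Only the thickness needs an argument. Let the transducer have $m$ states and let $(p,A,q)$ be a useful triple. Take a shortest input string derived from $A$ that has a run from $p$ to $q$, and a smallest derivation tree for it labelled by triples.

Mark the fewer than $m$ leaves at which the state changes. No triple repeats on a path to a marked leaf, so these paths contain at most $m^3|V|$ inner nodes. Every maximal subtree without a marked leaf has an empty yield or is read in one looping state. By minimality its yield is a shortest yield of its grammar symbol. Hence the input, and therefore the output, has polynomial length.

(2) Convert $G$ to Chomsky normal form, binarizing first. Split each nonterminal $A$ into copies, one for each type $\theta$, which derive the nonempty yields of $A$ of that type. Part (1), applied to the identity on $\theta$, bounds the thickness. □

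## 3 k, l-Substitutability as an Inclusion

Substitutability is a condition on four strings with shared parts. This section reduces it to one inclusion between context-free languages.

**Lemma 2.** *From a CFG $H$ one can construct a typed grammar $H^\sharp$, with time and thickness polynomial in $\mu(H)$, such that $\mathcal L(H)$ is $k,l$-substitutable if and only if $\mathcal L(H^\sharp)\subseteq\mathcal L(H)$.*

*Proof.* We may assume that $H$ is typed. Let $M=\mathcal L(H)$.

Consider a derivation tree of $\pi[y]$ with $y\ne\lambda$. Let $\nu$, labelled $A$, be the lowest nonterminal node whose yield covers $y$. Call the tree *lean for $(y,\pi)$* if the following hold:

- the context of $\nu$ is $\chi(A)$;
- each subtree hanging off the paths from $\nu$ to the first and last letters of $y$ has yield $\omega(B)$, where $B$ is its root label.

The relation
$$\Theta=\{(y,\;x^R\#z^R)\mid\text{some tree is lean for }(y,\langle x,z\rangle)\}$$
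is recognized by a finite transducer of polynomial size, with an ascending and a descending state for each nonterminal. It works as follows.

1. It reads a letter $a$ and enters an ascending state $B$ such that $B\to a$ is a rule.
2. It ascends any number of times from $B$ to $A$. A step uses a rule $A\to BC$ and reads $\omega(C)$, or uses $A\to CB$ and writes $\omega(C)^R$.
3. It turns from ascending $B$ to descending $C$ by a rule $A\to BC$. It writes $c^R\#d^R$, where $\chi(A)=\langle c,d\rangle$.
4. It descends any number of times from $A$ by a rule $A\to BC$. A step goes to $C$ and reads $\omega(B)$, or goes to $B$ and writes $\omega(C)^R$.
5. It finishes from $A$ by reading a letter $a$ such that $A\to a$ is a rule.

The pairs with $|y|=1$, one for each rule $A\to a$, are added separately.

Let $\Theta_\theta$ be the restriction of $\Theta$ to $y\in\theta$. Identifying contexts with their encodings, put
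$$J_\theta=\{\pi_2[y_2]\mid (y_2,\pi_1),(y_1,\pi_1),(y_1,\pi_2)\in\Theta_\theta\text{ for some }y_1,\pi_1\}.$$
The pairs $(y_2,\pi_2)$ here form the composition of $\Theta_\theta$, its inverse, and $\Theta_\theta$. The product construction [3] gives a transducer of polynomial size for this composition.

Normalize that transducer so that each transition $p\to q$ either just writes $\#$, or reads $a$ and writes $b$ with $a,b\in\Sigma\cup\{\lambda\}$. In the first case take the rule $S\to X_pY_q$. In the second take $X_q\to bX_pa$ and $Y_p\to aY_qb$. Add $X_p\to\lambda$ for initial $p$ and $Y_q\to\lambda$ for final $q$. This grammar generates $J_\theta$ from $S$, and its thickness is linear in the number of states.

Let $H^\sharp$ generate the union of the following languages:

- **(a)** $\{xvz\mid xuz\in M\}$, for each rule $A\to\beta$, where $u,v$ are $\omega(A),\omega(\beta)$ in either order;
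- **(b)** $\{\pi'[y]\mid y\in\theta_B,\ \pi[y]\in M\}$, for each rule $A\to\alpha B\gamma$, where $\pi,\pi'$ are $\chi(B)$ and $\chi(A)\circ\langle\omega(\alpha),\omega(\gamma)\rangle$ in either order;
- **(c)** $J_\theta$, for each type $\theta$.

The languages in (a) and (b) are images of $M$ under simple transducers, so Lemma 1 gives the bounds. If $M$ is $k,l$-substitutable, it includes all these languages. In (a), $u$ and $v$ share a type and a context. In (b), both contexts accept $\omega(B)$. Case (c) is an instance of the definition.

Conversely, suppose that $M$ includes them all. By (a), $\omega(A)\equiv_M\omega(\beta)$ for every rule $A\to\beta$. Hence
$$A\Rightarrow^*u\in\Sigma^*\quad\text{implies}\quad u\equiv_M\omega(A).\tag{1}$$

Call two contexts *$\theta$-equivalent* if they put the same strings of $\theta$ into $M$. For start symbols $S$ we have
$$S\Rightarrow^*xBz\quad\text{implies that }\langle x,z\rangle\text{ is }\theta_B\text{-equivalent to }\chi(B).\tag{2}$$
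This follows by induction on the depth of $B$. At the root both contexts are $\langle\lambda,\lambda\rangle$. If $B$ is introduced by $A\to\alpha B\gamma$, then (1) lets us replace the yields of $\alpha,\gamma$ by $\omega(\alpha),\omega(\gamma)$. Since $\omega(\alpha)\theta_B\omega(\gamma)\subseteq\theta_A$, the induction hypothesis lets us replace the context of $A$ by $\chi(A)$. Now (b) applies.

Let $y_1,y_2$ have type $\theta\neq\{\lambda\}$, and let $\pi_1[y_1],\pi_1[y_2],\pi_2[y_1]\in M$. We must show that $\pi_2[y_2]\in M$. Without affecting any of these four memberships, we may take each $y_i$ least in its $\equiv_M$-class and each $\pi_j$ least in its $\theta$-equivalence class.

Then every derivation tree of the three given strings $\pi_j[y_i]$ is lean. Indeed, each hanging subtree lies within $y_i$ or within one side of $\pi_j$. If its yield were not least, (1) would give a smaller choice of $y_i$ or $\pi_j$. Next write $\pi_j=\pi\circ\rho$, where $\pi$ is the context of $\nu$. Since $\rho[\theta]\subseteq\theta_A$, (2) shows that $\chi(A)\circ\rho$ is $\theta$-equivalent to $\pi_j$. Minimality gives $\pi=\chi(A)$.

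Thus $\pi_2[y_2]\in J_\theta\subseteq M$. □

**Corollary 1.** *It is decidable whether the language of a deterministic pushdown automaton is $k,l$-substitutable.*

*Proof.* Take a grammar $H$ for the language $M$. Check that $\omega(S)\in M$ for each start symbol of $H^\sharp$, and that $\omega(X)\equiv_M\omega(\beta)$ for each of its rules $X\to\beta$. These conditions hold if $M$ is $k,l$-substitutable, and they imply $\mathcal L(H^\sharp)\subseteq M$. They can be checked because the syntactic congruence of a deterministic language is decidable from the automaton ([7, proof of Theorem 16], using [10]). □

The learner will not use this corollary. It verifies the inclusion by a direct polynomial test.

## 4 Proper Learning Algorithm for k, l-Substitutable Context-Free Languages

Let $G=\langle\Sigma,V,P,I\rangle$ be a typed grammar and $L=\mathcal L(G)$. We do not assume that $L$ is $k,l$-substitutable. We first rebuild $G$ into a grammar $\tilde G$.

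A *factor* is an element of $\mathrm{Sub}(L)$. For a factor $w$, let $\pi_w$ be the context of the leftmost occurrence of $w$ in the least element of $L\cap\Sigma^*w\Sigma^*$.

For strings $p,q$, define the set $\mathrm{Sol}(p,q;w)$ as follows. For each type $\theta$ such that the strings of $p\theta q$ have the type of $w$, it contains the least $u\in\theta$ with $\pi_w[puq]\in L$, if there is one. Thus it lists candidate solutions of the equation $puq\equiv_L w$.

The set $\mathrm{Sol}(\lambda,\lambda;w)$ has exactly one element, which we denote by $\overline w$. Every use of this notation includes the requirement that $w$ be a factor. When arguments of $\mathrm{Sol}$ are sets, we take the union, ignoring non-factors in the third argument. Put

$$
\begin{aligned}
R&=\{\overline{\omega(A)}\mid A\in V\},\qquad F=\mathrm{Sub}(R),\qquad N=\mathrm{Sol}(F,\lambda;R),\\
E&=\mathrm{Sub}(\{c,d\mid \pi_r=\langle c,d\rangle,\ r\in N\}),\\
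W&=\mathrm{Sol}(E,\,N\cup F;\,NE),\\
T_0&=W\cup\{\overline{br}\mid b\in W\Sigma,\ r\in N\},\\
T&=T_0\cup\mathrm{Suf}(\{\overline{ta}\mid t\in T_0,\ a\in\Sigma\}).
\end{aligned}
$$

Note that $\lambda\in N\cap W$. Each $t\in T-T_0$ lies outside $W$, so it has a shortest prefix $b\notin W$. We call $t=bt'$ its *split*. Here $b\in W\Sigma$ and $t'\in T$.

The grammar $\tilde G$ has nonterminals $[t,r]$ for $t\in T$ and $r\in N$. Its start symbols are $[\lambda,r]$ for $r\in N\cap L$, and its rules are

$$
\begin{aligned}
[t,t]&\to\lambda &&\text{for }t\in T_0\cap N,\\
[t,r]&\to a\,[\overline{ta},r] &&\text{for }t\in T_0,\ a\in\Sigma,\\
[t,r]&\to[t',r']\,[\overline{br'},r] &&\text{for }t\in T-T_0\text{ with split }bt',\ r'\in N.
\end{aligned}
$$

The nonterminal $[t,r]$ is meant to derive the strings $y$ with $ty\equiv_L r$. For inductions, let the *rank* of $t$ be $0$ if $t\in T_0$ and $|t|$ otherwise. In the third rule, both $t'$ and $\overline{br'}$ have smaller rank than $t$.

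Section 4.3 defines an *inclusion test*, which a typed grammar passes only if its language is included in $\mathcal L(\tilde G)$. The procedure **Close** is as follows.

1. Convert the input to a typed grammar $G$.
2. Construct $\tilde G$, and fail if it generates nothing.
3. Apply the inclusion test to $G$ and to $\tilde G^\sharp$.
4. Return $\tilde G$ if both pass, and fail otherwise.

The procedure also fails if it exceeds a polynomial time limit, specified in Section 4.4. Algorithm 1 is our learner.

> **Algorithm 1.** Proper learner for $k,l$-SCFLs
>
> **Data:** positive examples $w_1,w_2,\dots$
> **Result:** a sequence of CFGs
>
> Set *certified* to false. For $n=1,2,\dots$ do the following.
>
> 1. Read $w_n$ and let $K=\{w_1,\dots,w_n\}$.
> 2. If *certified* is false or $w_n\notin\mathcal L(H)$, run Close on $\hat G_K$.
>    - On success, let $H$ be the result and set *certified* to true.
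>    - On failure, let $H$ be a fixed grammar for $\Sigma^+$ and set *certified* to false.
> 3. Output $H$.

The rest of this section proves our two main theorems.

**Theorem 1.** *Algorithm 1 is proper and consistent, and it identifies the $k,l$-SCFLs in the limit from positive data with polynomial updating time. For a target grammar $G_*$, it has converged as soon as the examples include the set $K_*$ of Proposition 1, whose cardinality is polynomial in $\|G_*\|$ and whose size is polynomial in $\|G_*\|$ and $\tau_{G_*}$.*

**Theorem 2.** *On every CFG $G$, Close runs in time polynomial in $\mu(G)$, and either fails or returns a grammar for $\mathrm{cl}(\mathcal L(G))$. It does not fail if $\mathcal L(G)$ is $k,l$-substitutable.*

### 4.1 Proof That the Rebuilt Language Is Not Too Large

**Lemma 3.** *Let $L'\supseteq L$ be $k,l$-substitutable. If $[t,r]\Rightarrow^*y\in\Sigma^*$, then $ty\equiv_{L'}r$. In particular, $\mathcal L(\tilde G)\subseteq\mathrm{cl}(L)$.*

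*Proof.* A factor $w$ shares its type and the context $\pi_w$ with $\overline w$, so $w\equiv_{L'}\overline w$. We use induction on the derivation. The first two kinds of rules are immediate. For the third, $t'y_1\equiv_{L'}r'$ and $\overline{br'}y_2\equiv_{L'}r$ give
$$bt'y_1y_2\equiv_{L'}br'y_2\equiv_{L'}r.$$
For a start symbol we obtain $y\equiv_{L'}r\in L$, whence $y\in L'$. □

### 4.2 Proof That the Rebuilt Language Is Large Enough

In this subsection $L$ is assumed to be $k,l$-substitutable, and $\equiv$ means $\equiv_L$. A string is *minimal* if it is least in its $\equiv$-class. Substrings of minimal strings are minimal.

**Lemma 4.** *$\mathrm{Sol}(p,q;w)$ is the set of all minimal $u$ with $puq\equiv w$. In particular, $\overline w$ is the minimal string congruent to $w$.*

*Proof.* By substitutability, $puq\equiv w$ holds iff $puq\sim w$ and $\pi_w[puq]\in L$. The solutions of a given type share the context $\pi_w\circ\langle p,q\rangle$. So if there are any, they form exactly one $\equiv$-class. □

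Thus all elements of $N$ and $T$ are minimal, and $R\subseteq N$. Call a string *grounded* if it is congruent to an element of $N$. Every string derived from a nonterminal of $G$ is congruent to an element of $R$, and is therefore grounded.

The next lemma justifies splitting. Before $bt$ can be extended to a grounded string, its suffix $t$ must be extended to one.

**Lemma 5.** *Suppose that $bt$ is minimal, $b\notin W$, and $bty$ is grounded. Then $ty'$ is grounded for some prefix $y'$ of $y$.*

*Proof.* If $t=\lambda$, take $y'=\lambda$. Otherwise let $bty\equiv r\in N$ and $\pi_r=\langle c,d\rangle$, and fix a derivation tree of $cbtyd$ in $G$.

Let $\nu$ be the highest ancestor of the first letter of $t$ whose yield lies within $bt$. Write its yield as $pp'$, where $p$ is a suffix of $b$ and $p'$ is a prefix of $t$. This yield is minimal and is derived from a nonterminal, so $pp'\in R$ and $p,p'\in F$.

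If $\nu$ is the root, then $p'=t$ and $t\in\mathrm{Sol}(F,\lambda;R)=N$. Otherwise the yield of its parent is congruent to some $r_0\in R$ and extends beyond $bt$.

CASE 1: $\nu$ is a right child. The parent has yield $c'bp'$ for a suffix $c'$ of $c$. Hence $b\in\mathrm{Sol}(c',p';r_0)\subseteq W$, a contradiction.

CASE 2: $\nu$ is a left child. The parent has yield $pte$ for a prefix $e$ of $yd$. Hence $\overline{te}\in\mathrm{Sol}(p,\lambda;r_0)\subseteq N$. If $e$ is a prefix of $y$, we are done. Otherwise $e=yd'$ for a prefix $d'$ of $d$, and $b\,\overline{te}\equiv rd'$. Since $rd'$ is a factor in $NE$, we again obtain the contradiction $b\in W$. □

**Lemma 6.** *For $t\in T$ and $r\in N$, we have $[t,r]\Rightarrow^*y$ if and only if $ty\equiv r$. In particular, $\mathcal L(\tilde G)=L$.*

*Proof.* One direction is Lemma 3. For the other we use induction on $|y|$, and then on the rank of $t$.

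Let $t\in T_0$. If $y=\lambda$, then $t=r$ by minimality, and the first rule applies. If $y=ay_1$, then $\overline{ta}\,y_1\equiv r$, and we use the second rule and the induction hypothesis.

Let $t\notin T_0$ have split $bt'$. Lemma 5 gives $y=y_1y_2$ with $t'y_1\equiv r'\in N$. Then $\overline{br'}y_2\equiv r$, and the induction hypothesis applies to both nonterminals on the right of the third rule.

Finally, each $y\in L$ is congruent to some $r\in N\cap L$. □

### 4.3 Proof That the Returned Language Is Substitutable

We now define the inclusion test for a typed grammar $G'=\langle\Sigma,V',P',I'\rangle$. In this subsection $\omega$ refers to $G'$, and $L$ is again arbitrary. Let $\Omega=\{\omega(X)\mid X\in V'\}$ and

$$
\begin{aligned}
Z&=\mathrm{Sol}(\lambda,\mathrm{Pre}(\Omega);N),\\
D&=\{\lambda\}\cup\mathrm{Pre}\bigl(\mathrm{Sol}((T_0\cup W\Sigma Z)\,\Omega,\ \lambda;\ N)\bigr),\\
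Q&=\mathrm{Sol}(\lambda,D;N).
\end{aligned}
$$

We regard $Q$ as the state set of a partial deterministic automaton that reads sentential forms of $G'$. For $X\in V'\cup\Sigma$, it has the transition $q\xrightarrow{X}\overline{q\,\omega(X)}$ whenever both ends belong to $Q$.

**Definition 3.** A state $q$ is *open* if $q\xrightarrow{X}p$ and $X\to\beta\in P'$ imply $q\xrightarrow{\beta}p$.

For a string $b$, a set $U\subseteq Q$ is *$b$-safe* if $\overline{bq}\in Q$ for all $q\in U$, and every $q\in U-N$ satisfies the following two conditions.

- **(S1)** $\overline{bq}\notin N$.
- **(S2)** If $\overline{bq}\xrightarrow{X}p$, and either $X\in\Sigma$ or $\overline{bq}$ is not open, then $q\xrightarrow{X}q'$ for some $q'\in U$ with $\overline{bq'}=p$.

The grammar $G'$ *passes the inclusion test* if the following three conditions hold.

- **(T1)** For each $S\in I'$ there is a transition $\lambda\xrightarrow{S}r$ with $r\in N\cap L$.
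- **(T2)** Every $t\in T_0\cap Q$ is open.
- **(T3)** For every $t\in(T-T_0)\cap Q$ with split $bt'$, we have $\overline t=t$, and $t'$ belongs to a $b$-safe set.

The test certifies that $\tilde G$ can follow each derivation of $G'$ from left to right. The next nonterminal of $G'$ is expanded at an open state, and is passed over as a whole at other states. The soundness of the test does not depend on substitutability.

**Lemma 7.** *If $G'$ passes the inclusion test, then $\mathcal L(G')\subseteq\mathcal L(\tilde G)$.*

*Proof.* By (T1) it suffices to prove the following claim.

> If $t\in T\cap Q$, $r\in N$, $t\xrightarrow{\gamma}r$ and $\gamma\Rightarrow^*_{G'}y\in\Sigma^*$, then $[t,r]\Rightarrow^*y$.

We first note that a path from an open state, with a nonempty label deriving a given string, may be assumed to begin with a terminal. Indeed, we can repeatedly expand the first symbol along the given derivation, and openness preserves the end state.

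We prove the claim by induction on $|y|$, and then on the rank of $t$.

CASE 1: $t\in T_0$. If $\gamma=\lambda$, then $t=r$ and $y=\lambda$, so the first rule applies. Otherwise (T2) lets us assume that $\gamma=a\gamma'$. Then $\overline{ta}\in T\cap Q$ and $\overline{ta}\xrightarrow{\gamma'}r$. We use the second rule and the induction hypothesis.

CASE 2: $t$ has split $bt'$. By (T3) there is a $b$-safe set $U$ containing $t'$. Consider triples $(\gamma_1,q,\gamma_2)$ such that
$$\gamma_1\gamma_2\Rightarrow^*_{G'}y,\qquad t'\xrightarrow{\gamma_1}q\in U,\qquad\overline{bq}\xrightarrow{\gamma_2}r.$$
Since $\overline t=t$, one such triple is $(\lambda,t',\gamma)$. As $|\gamma_1|\le|y|$, we can choose one with $\gamma_1$ longest.

Suppose that $q\notin N$. By (S1), $\gamma_2\ne\lambda$. If $\overline{bq}$ is open, we may assume that $\gamma_2$ begins with a terminal. So (S2) applies whether or not it is open, and lets us move the first symbol of $\gamma_2$ to the end of $\gamma_1$. This contradicts the choice of the triple.

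Hence $q\in N$, and $\overline{bq}\in T_0\cap Q$. Write $y=y_1y_2$ with $\gamma_i\Rightarrow^*_{G'}y_i$. The induction hypothesis gives $[t',q]\Rightarrow^*y_1$ and $[\overline{bq},r]\Rightarrow^*y_2$. The third rule completes the proof. □

**Lemma 8.** *If $L$ is $k,l$-substitutable and $\mathcal L(G')\subseteq L$, then $G'$ passes the inclusion test.*

*Proof.* We use the terminology of Section 4.2. By Lemma 4, $Q$ consists of the minimal strings $q$ such that $qd$ is grounded for some $d\in D$. In particular $\lambda\in N\subseteq Q$. For $S\in I'$ we have $\omega(S)\in L$, so $\overline{\omega(S)}\in N\cap L$. This proves (T1).

We next show that
$$\text{every state congruent to an element of }T_0\cup W\Sigma Z\text{ is open.}\tag{3}$$
Let $q\equiv s\in T_0\cup W\Sigma Z$, let $q\xrightarrow{X}p$, and let $X\to\beta$ be a rule. Since $G'$ is typed and $\mathcal L(G')\subseteq L$, we have $\omega(X)\equiv\omega(\beta)$. This settles the case $\beta\in\Sigma$.

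Let $\beta=YY'$. As $p\in Q$, the string $s\,\omega(Y)\omega(Y')d$ is grounded for some $d$. Thus $\mathrm{Sol}(s\,\omega(Y),\lambda;N)$ is a nonempty subset of $D$. It follows that $\overline{q\,\omega(Y)}\in Q$, and so $q\xrightarrow{YY'}p$. This proves (3), and hence (T2).

For (T3), let $t\in(T-T_0)\cap Q$ have split $bt'$. Since $t$ is minimal, $\overline t=t$. Call a string $y$ *pending* if $t'y'$ is not grounded for any proper prefix $y'$ of $y$. Put
$$U=\{\overline{t'y}\mid y\text{ is pending and }\overline{ty}\in Q\}.$$
The empty string is pending, so $t'\in U$.

We check that $U\subseteq Q$. Let $y$ be pending, and let $tyd$ be grounded with $d\in D$. Lemma 5 gives a prefix $e$ of $yd$ such that $t'e$ is grounded. It is not a proper prefix of $y$, so $e=yd'$ for a prefix $d'$ of $d$. Since $D$ is prefix-closed, $\overline{t'y}\in Q$.

Now let $q=\overline{t'y}$, with $y$ as in the definition of $U$. Then $\overline{bq}=\overline{ty}\in Q$. Suppose that $q\notin N$. Then $t'y'$ is not grounded for any prefix $y'$ of $y$, including $y$ itself. By Lemma 5, $ty$ is not grounded, which is (S1).

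For (S2), let $\overline{bq}\xrightarrow{X}p$ be a transition to which that condition applies. If $X\in\Sigma$, then $y\,\omega(X)=yX$ is pending. Otherwise $\overline{bq}$ is not open, so $q\notin Z$ by (3). Then $qu$ is not grounded for any prefix $u$ of $\omega(X)$, and again $y\,\omega(X)$ is pending.

In both cases $\overline{ty\,\omega(X)}=p\in Q$. Hence $q'=\overline{t'y\,\omega(X)}$ lies in $U$, and it satisfies $q\xrightarrow{X}q'$ and $\overline{bq'}=p$. Thus $U$ is $b$-safe. □

### 4.4 Polynomial Time and Data

**Lemma 9.** *If $\mathcal L(G)$ is $k,l$-substitutable, the four steps of Close take time polynomial in $\mu(G)$.*

*Proof.* Step 1 is Lemma 1(2). By Lemma 1(1), we can recognize factors and compute $\pi_w$ and $\mathrm{Sol}(p,q;w)$ in time polynomial in $\mu(G)+|pqw|$. The sets defining $\tilde G$ arise from a fixed number of applications of $\mathrm{Sol}$, the map $w\mapsto\pi_w$, union, concatenation and substring operations to sets of polynomial size. So $\tilde G$ is constructed in polynomial time.

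By Lemmas 4 and 6, each useful nonterminal $[t,r]$ derives an element of $\mathrm{Sol}(t,\lambda;r)$. Hence $\mu(\tilde G)$ is polynomial. By Lemma 2, $\tilde G^\sharp$ is constructed in polynomial time and $\mu(\tilde G^\sharp)$ is polynomial.

For $G'=G$ and $G'=\tilde G^\sharp$, the sets $Z,D,Q$ and the automaton are likewise computed in polynomial time. Openness, (T1) and (T2) are checked directly. A union of $b$-safe sets is $b$-safe, so there is a largest one. We find it by starting from $Q$ and repeatedly deleting states that violate Definition 3. This decides (T3) in polynomial time. □

We take the polynomial of Lemma 9 as the time limit of Close on all inputs.

*Proof of Theorem 2.* The time bound holds by construction. Let $L=\mathcal L(G)$, and suppose that Close returns $\tilde G$. Lemma 7 gives $L\subseteq\mathcal L(\tilde G)$ and $\mathcal L(\tilde G^\sharp)\subseteq\mathcal L(\tilde G)$. By Lemma 2, $\mathcal L(\tilde G)$ is $k,l$-substitutable, so it includes $\mathrm{cl}(L)$. Lemma 3 gives equality.

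If $L$ is $k,l$-substitutable, then $\mathcal L(\tilde G)=L$ by Lemma 6, and $\mathcal L(\tilde G^\sharp)\subseteq L$ by Lemma 2. Both grammars pass the test by Lemma 8, within the time limit by Lemma 9. □

*Proof of Theorem 1.* By Proposition 1, $\mathrm{cl}(\mathcal L(\hat G_K))=\mathrm{cl}(K)$. So a successful call returns a grammar for $\mathrm{cl}(K)$. Adding an element of $\mathrm{cl}(K)$ to $K$ does not change the closure. Hence the output generates $\mathrm{cl}(K)$ whenever *certified* is true, and $\Sigma^+$ otherwise. The learner is therefore proper and consistent.

Updating takes polynomial time, because $\mu(\hat G_K)$ is polynomial in $\|K\|$.

Once $K_*\subseteq K\subseteq L_*$, we have $\mathcal L(\hat G_K)=\mathrm{cl}(K)=L_*$, so a call of Close cannot fail. The conjecture is then certified and generates $L_*$. No later example changes it. □

Theorem 2 also supplies the class with an effective syntax.

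**Corollary 2.** *There is a polynomial-time decidable set $\mathbb G_{k,l}$ of CFGs whose languages are exactly the $k,l$-SCFLs. Every CFG $G$ generating a $k,l$-substitutable language can be converted into an equivalent member of $\mathbb G_{k,l}$ in time polynomial in $\mu(G)$.*

*Proof.* Whenever Close succeeds on $G$, give its result a new, single start symbol whose name encodes $G$ together with $\tau_G$ in unary. Let $\mathbb G_{k,l}$ consist of the grammars so obtained. To decide membership, decode the name, check the stated thickness, rerun Close and compare. The remaining assertions follow from Theorem 2. □

## 5 Discussion

Angluin's learner is proper, consistent and conservative. The learner of [11] has the last two properties, and Algorithm 1 has the first two. If Algorithm 1 keeps its previous grammar on failure instead of conjecturing $\Sigma^+$, it is proper and conservative, and it converges on the same characteristic sets. (Its first call succeeds, since singletons are $k,l$-substitutable.) Thus any two of the properties can be had efficiently. An extension of the MIX example of [11] shows that this is the most one can ask.

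**Proposition 2.** *If $|\Sigma|\ge3$, no proper, consistent and conservative learner identifies the $k,l$-SCFLs, whether it is computable or not.*

*Proof.* Let MIX be the set of nonempty strings over $\{a,b,c\}$ with equally many occurrences of each letter. It is not context-free. We claim that $\mathrm{MIX}\subseteq\mathrm{cl}(K)$ for some finite $K\subseteq\mathrm{MIX}$. Increasing $k$ can only shrink the closure, so for this claim we may assume $k\ge1$.

Let $K$ consist of the strings of MIX of length at most $3(k+l+3)$. Take $v\in\{a,b,c\}^k$, $u\in\{a,b,c\}^l$ and $e,f\in\{a,b,c\}$. The strings $vefu$ and $vfeu$ share a context in $K$, and so do $vabcu$ and $vu$. Any longer string of MIX contains all three letters outside its first $k$ and last $l$ positions. By swapping adjacent letters there and deleting $abc$, we see that it is congruent, modulo $\equiv_{\mathrm{cl}(K)}$, to a shorter string of MIX. The claim follows by induction.

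After reading $K$, a proper and consistent learner therefore conjectures a $k,l$-SCFL $M\supsetneq\mathrm{MIX}$. Choose $w\in M-\mathrm{MIX}$ and $n>|w|$. The nonempty strings over $\{a,b,c\}$ whose three letter counts agree modulo $n$ form a regular $k,l$-substitutable language $M_n$. Then $M\cap M_n$ is a $k,l$-SCFL that includes $K$ and omits $w$. On an enumeration of this language beginning with the same examples, a conservative learner keeps $M$ forever. □

Our polynomials have large degree, and we make no claim of practical efficiency. The characterization in Corollary 2 is by a verification procedure. It remains open whether there is a condition on production rules as transparent as Angluin's condition on reversible automata.
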